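\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\K}{\mathcal K}
\numberwithin{equation}{section}

\title{Convergence of Bayes Factor in Systems of Stochastic\\
Differential Equations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ individuals follows a stochastic differential
equation ($SDE$) on a bounded time interval, and that the drift function and
its time-dependent covariates are selected by Bayes factor. The main theorem
of Maitra and Bhattacharya (2015) states that $n^{-1}$ times the log Bayes
factor against the true model converges almost surely to minus the least
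Kullback-Leibler divergence rate that the prior allows.

We give a short proof under the same assumptions, for identically and
non-identically distributed individuals at once. Completing the square in the
likelihood shows that Jensen's inequality is almost sharp on any small set of
parameters, and finitely many such sets cover the parameter space. No
posterior distribution, test, sieve or maximized likelihood is involved. The
proof works for every prior, and it also describes the Bayes factor when the
divergence rate has no limit.
\end{abstract}

\section{Introduction}

When many subjects are monitored continuously in time, it is common to give
each subject an $SDE$ and to let the subject's covariates act on the drift.
Delattre, Genon-Catalot and Samson (2013) study such systems with a random
multiplicative factor in the drift. Maitra and Bhattacharya (2015), henceforth
MB, make this factor a function of time-dependent covariates. They ask whether
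the Bayes factor $I_n$ of a proposed model against the true one detects a wrong
drift or a wrong set of covariates. Their answer is that
\begin{equation}
n^{-1}\log I_n\rightarrow-\delta\quad\mbox{almost surely},
\label{eq:goal}
\end{equation}
where $\delta$ is the least Kullback-Leibler divergence rate under the prior.
This is their Theorem 5 for independent and identically distributed ($iid$)
individuals and their Theorem 12 for non-$iid$ individuals.

MB approach (\ref{eq:goal}) through a martingale criterion of Walker (2004);
see also Walker, Damien and Lenk (2004). They extend it to non-$iid$ data and
check its hypotheses in each set-up. This calls for continuity of moments of
all orders, moment bounds for posterior predictive densities, and a property of
those densities known as $Q^*$.

Other general results lead to limits of the same form. Chatterjee, Maitra and
Bhattacharya (2017) deduce one in a few lines from a theorem of Shalizi (2009).
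The work then lies in that theorem and in its hypotheses, which include uniform
convergence of the log-likelihood on sieves. The classical method of Berk
(1966) bounds the likelihood by its local suprema, and Flynn, Larsson and
Ramdas (2027) obtain the $iid$ limit under essentially his conditions. Closest
to our argument is the posterior consistency proof of Sriram and Ramamoorthi
(2014); see also Ramamoorthi, Sriram and Martin (2015). They avoid suprema by
assuming that the expected likelihood ratio between two parameter values is
continuous. None of $Q^*$, finiteness of the local suprema, and finiteness of
all expected likelihood ratios follows from the assumptions of MB
(Section \ref{sec:examples}).

We use instead the form of the $SDE$ likelihood. The ratio of the likelihoods
at two parameter values is a stochastic exponential times the exponential of an
ordinary integral. The first factor has mean at most one, and the integral is
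small when the two values are close. This yields one chain of inequalities,
(\ref{eq:chain}) below, which gives both halves of (\ref{eq:goal}) in both
set-ups. The ingredients are familiar. Finite covers go back to Wald (1949) and
Berk (1966). Jensen's inequality is the usual lower bound for a marginal
likelihood, as in Ghosal, Ghosh and van der Vaart (2000, Lemma 8.1). Dividing
by the likelihood at a nearby parameter and applying Markov's inequality and
the Borel-Cantelli lemma is done by Sriram and Ramamoorthi (2014). What we add
is to remove the ordinary integral path by path before taking expectations,
which reverses Jensen's inequality without any exponential moment condition.

Section \ref{sec:setup} describes the models and Section \ref{sec:assume} lists
the assumptions. Section \ref{sec:general} contains the main argument, and
Section \ref{sec:special} deduces (\ref{eq:goal}). The examples in Section
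\ref{sec:examples} serve only for comparison with earlier methods, and Section
\ref{sec:summary} concludes. The two lemmas that we need are proved in Sections
\ref{sec:S1} and \ref{sec:S2} of the supplement.

\section{Formalization of the problem in the $SDE$ set-up}
\label{sec:setup}

\subsection{The true and the proposed systems}

Individual $i$ is observed on $[0,T_i]$, where $T_i\leq T$, and has non-random
covariates $z_{i1}(t),\ldots,z_{ip}(t)$, which enter through given functions
$g_1,\ldots,g_p$. We record this information in the vector
\[
u_i(t)=\mathbf 1_{[0,T_i]}(t)\,
\bigl(1,g_1(z_{i1}(t)),\ldots,g_p(z_{ip}(t))\bigr).
\]
With independent standard Wiener processes $W_i$, the true system is
\begin{equation}
dX_i(t)=\bigl(\xi_0\cdot u_i(t)\bigr)\,b_{\beta_0}(X_i(t))\,dt
+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i.
\label{eq:sde}
\end{equation}
The proposed system has $\theta=(\beta,\xi)\in\Theta=\mathfrak B\times\Gamma$
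in place of $\theta_0=(\beta_0,\xi_0)$. The true drift need not belong to the
proposed family. We let every $X_i$ run up to time $T$. All drifts vanish after
$T_i$, so the unobserved part of the path does not enter the likelihood.
Throughout, $P$ and $E$ refer to the true system.

\subsection{The likelihood and the Bayes factor}

Relative to the equation with null drift, the likelihood of individual $i$ is
\[
f_{i,\theta}=\exp\left(
\int_0^T\frac{(\xi\cdot u_i)\,b_\beta(X_i)}{\sigma^2(X_i)}\,dX_i
-\frac12\int_0^T\frac{(\xi\cdot u_i)^2\,b^2_\beta(X_i)}{\sigma^2(X_i)}\,dt
\right).
\]
For a prior $\pi$ on $\Theta$, the Bayes factor is
\[
I_n=\int_\Theta R_n(\theta)\,\pi(d\theta),\qquad
R_n(\theta)=\prod_{i=1}^n\frac{f_{i,\theta}}{f_{i,\theta_0}}.
\]
Define the standardized error in the drift by
\[
h_\theta(u,x)=\frac{(\xi\cdot u)\,b_\beta(x)-(\xi_0\cdot u)\,b_{\beta_0}(x)}
{\sigma(x)},\qquad h_{i,\theta}(t)=h_\theta(u_i(t),X_i(t)).
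\]
Substituting (\ref{eq:sde}) for $dX_i$ gives
\begin{equation}
\ell_i(\theta):=\log\frac{f_{i,\theta}}{f_{i,\theta_0}}
=\int_0^Th_{i,\theta}\,dW_i-\frac12\int_0^Th^2_{i,\theta}\,dt.
\label{eq:ell}
\end{equation}

\subsection{A key relation between the likelihoods at two parameter values}

Let $\theta,\eta\in\Theta$. Since $a^2-b^2=(a-b)^2+2b(a-b)$, it follows from
(\ref{eq:ell}) that
\begin{equation}
\frac{R_n(\theta)}{R_n(\eta)}=Z_n(\theta,\eta)\,
\exp\left(-\sum_{i=1}^n\int_0^Th_{i,\eta}\,(h_{i,\theta}-h_{i,\eta})\,dt\right),
\label{eq:key}
\end{equation}
where
\[
Z_n(\theta,\eta)=\prod_{i=1}^n\exp\left(
\int_0^T(h_{i,\theta}-h_{i,\eta})\,dW_i
-\frac12\int_0^T(h_{i,\theta}-h_{i,\eta})^2\,dt\right).
\]
The factors of $Z_n$ are independent. Each is the terminal value of a positive
local martingale started at one, and so has mean at most one by Fatou's lemma.
Hence
\begin{equation}
EZ_n(\theta,\eta)\leq1.
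\label{eq:Z}
\end{equation}

\section{Requisite assumptions and a preliminary result}
\label{sec:assume}

We work under the following conditions, in which $K$ is a constant.
\begin{itemize}
\item[(H1)] $\Theta$ is a compact subset of a Euclidean space.
\item[(H2)] For $\beta\in\mathfrak B\cup\{\beta_0\}$, the functions $b_\beta$
and $\sigma$ are $C^1$ on $\mathbb R$, and $b^2_\beta(x)$ and $\sigma^2(x)$ are
at most $K(1+x^2)$.
\item[(H3)] For each $x$, the map $\beta\mapsto b_\beta(x)$ is continuous on
$\mathfrak B$.
\item[(H4)] $b^2_\beta(x)/\sigma^2(x)\leq K(1+x^2)$ for all $x$ and all
$\beta\in\mathfrak B\cup\{\beta_0\}$.
\item[(H5)] $T_i\leq T$, $|x^i|\leq K$, and the $u_i$ are Borel functions with
values in a fixed closed ball $\mathcal U\subset\mathbb R^{p+1}$.
\end{itemize}
Conditions (H1)--(H4) are (H1$'$)--(H4$'$) of MB, with the constants maximized
over the compact set $\mathfrak B$. As there, the quotient in (H4) presupposes
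that $\sigma$ has no zero. Condition (H5) retains only the boundedness contained
in their (H5$'$) and (H6$'$). The letter $C$ denotes constants that do not
depend on $i$, $n$, $\theta$, or the numbers $r$ and $M$ used below.

An $SDE$ whose coefficients are locally Lipschitz and of linear growth,
uniformly in time, has a unique strong solution. The fourth moment of its
supremum on $[0,T]$ is bounded in terms of $T$, the initial value and the growth
constant (Mao, 2007, Chapter 2, Theorems 3.4 and 4.4). This and (H4) give
\begin{equation}
E\sup_{t\leq T}X_i^4(t)\leq C,\qquad
h^2_\theta(u,x)\leq C(1+x^2)\quad(u\in\mathcal U).
\label{eq:moment}
\end{equation}
By (\ref{eq:ell}) and the It\^o isometry, $E\ell_i^2(\theta)\leq C$. By (H3) and
dominated convergence, $\theta\mapsto\ell_i(\theta)$ is also continuous in mean
square. It therefore has a version that is jointly measurable in $(\theta,W_i)$
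(Cohn, 1972). We use such a version, as the definition of $I_n$ requires. By
Fubini's theorem the choice affects $I_n$ only on a null set.

The Kullback-Leibler divergences, their average, and its essential infimum with
respect to $\pi$ are
\[
\kappa_i(\theta)=-E\ell_i(\theta)=\frac12E\int_0^Th^2_{i,\theta}\,dt,\qquad
\K_n=\frac1n\sum_{i=1}^n\kappa_i,\qquad
\delta_n=\essinf_\pi\K_n.
\]
To bound the ordinary integral in (\ref{eq:key}), put, for $r>0$,
\begin{gather*}
w_r(x)=\sup\bigl\{|h_\eta(u,x)|\,|h_\theta(u,x)-h_\eta(u,x)|:
u\in\mathcal U,\ \theta,\eta\in\Theta,\ \|\theta-\eta\|\leq r\bigr\},\\
D_i(r)=\int_0^Tw_r(X_i(t))\,dt,\qquad \omega(r)=\sup_iED_i(r).
\end{gather*}
As a supremum of continuous functions, $w_r$ is lower semicontinuous. By
(\ref{eq:moment}), $w_r(x)\leq C(1+x^2)$ and $ED_i^2(r)\leq C$.

\begin{lemma}
\label{lemma:modulus}
Assume (H1)--(H5). Then $\omega(r)\rightarrow0$ as $r\rightarrow0$.
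\end{lemma}

Since $|a^2-b^2|\leq(|a|+|b|)|a-b|$, the same modulus controls the divergences:
\begin{equation}
|\K_n(\theta)-\K_n(\eta)|\leq\omega(r)\quad\mbox{whenever }\|\theta-\eta\|\leq r.
\label{eq:equi}
\end{equation}

\section{Asymptotic theory of Bayes factor in the general $SDE$ set-up}
\label{sec:general}

We use Kolmogorov's strong law in the following form: if $V_1,V_2,\ldots$ are
independent and $\sup_iEV_i^2<\infty$, then
$n^{-1}\sum_{i\leq n}(V_i-EV_i)\rightarrow0$ almost surely. Below, $r>0$ is
fixed and $o(1)$ denotes terms that tend to zero almost surely as
$n\rightarrow\infty$.

\subsection{Near equality in Jensen's inequality on a small set}

Let $\nu$ be a probability measure on a Borel subset of $\Theta$ of diameter at
most $r$, and let $L_n=\int\log R_n\,d\nu$. Jensen's inequality gives
$e^{L_n}\leq\int R_n\,d\nu$ and $e^{-L_n}\leq\int R_n^{-1}\,d\nu$. Together with
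(\ref{eq:key}), these show that
\begin{equation}
1\;\leq\;e^{-L_n}\int R_n\,d\nu
\;\leq\;\iint\frac{R_n(\theta)}{R_n(\eta)}\,\nu(d\theta)\,\nu(d\eta)
\;\leq\;Y_n\exp\left(\sum_{i=1}^nD_i(r)\right),
\label{eq:chain}
\end{equation}
where $Y_n=\iint Z_n\,d\nu\,d\nu$.

By (\ref{eq:Z}), $EY_n\leq1$, so $P(Y_n>n^2)\leq n^{-2}$. By the Borel-Cantelli
lemma, almost surely $Y_n\leq n^2$ for all large $n$. The strong law, applied to
$D_i(r)$ and to $\int\ell_i\,d\nu$, gives
\[
\frac1n\sum_{i=1}^nD_i(r)\leq\omega(r)+o(1),\qquad
\frac{L_n}{n}=-\int\K_n\,d\nu+o(1).
\]
Taking logarithms in (\ref{eq:chain}), we obtain
\begin{equation}
o(1)\;\leq\;\frac1n\log\int R_n\,d\nu+\int\K_n\,d\nu\;\leq\;\omega(r)+o(1).
\label{eq:cell}
\end{equation}

\subsection{Passage to the whole parameter space}

Partition $\Theta$ into finitely many Borel sets of diameter at most $r$. Let
$A_1,\ldots,A_J$ be those with positive prior probability, and put
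$\nu_j=\pi(\cdot\mid A_j)$ and $m_n=\min_j\int\K_n\,d\nu_j$. The Bayes factor
$I_n=\sum_j\pi(A_j)\int R_n\,d\nu_j$ is at most $\max_j\int R_n\,d\nu_j$, and at
least $\min_j\pi(A_j)$ times this maximum. So (\ref{eq:cell}) gives
\[
o(1)\;\leq\;n^{-1}\log I_n+m_n\;\leq\;\omega(r)+o(1).
\]
Clearly $\delta_n\leq m_n$. By (\ref{eq:equi}), $\K_n\geq m_n-\omega(r)$ on every
$A_j$, so $\delta_n\geq m_n-\omega(r)$. Therefore
\[
\limsup_n\,\bigl|n^{-1}\log I_n+\delta_n\bigr|\leq\omega(r)
\quad\mbox{almost surely}.
\]
Letting $r\rightarrow0$ along a sequence and using Lemma \ref{lemma:modulus}, we
have proved the following.

\begin{theorem}
\label{theorem:general}
Assume (H1)--(H5). Then, for every prior $\pi$ on $\Theta$,
\[
n^{-1}\log I_n+\delta_n\rightarrow0\quad\mbox{almost surely}.
\]
\end{theorem}

\section{Specialization to the $iid$ and the non-$iid$ set-ups}
\label{sec:special}

It remains to check that $\delta_n$ converges to the constant $\delta$ of MB.

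\subsection{Verification in the $iid$ set-up}

Here there are no covariates, and $x^i$ and $T_i$ do not depend on $i$. Thus
$\K_n=\kappa_1$ for all $n$, and we write $\K^\infty=\kappa_1$. MB take
$\delta=\min_\Theta\kappa_1$, with a prior that charges every neighbourhood of a
minimizer; see their (4.9). Since $\kappa_1$ is continuous by (\ref{eq:equi}),
$\delta_n=\essinf_\pi\K^\infty=\delta$ for such a prior.

\subsection{Verification in the non-$iid$ set-up}

The remaining assumptions of MB, namely the convergence in (H6$'$) and
(H5$'$)(iii), give the following.
\begin{itemize}
\item[(H6)] $x^i\rightarrow x^\infty$ and $T_i\rightarrow T^\infty$. For every
$t<T^\infty$ and all $l,m=1,\ldots,p$,
\[
\frac1n\sum_{i=1}^ng_l(z_{il}(t))\rightarrow c_l(t),\qquad
\frac1n\sum_{i=1}^ng_l(z_{il}(t))\,g_m(z_{im}(t))\rightarrow c_l(t)c_m(t).
\]
\end{itemize}

\begin{lemma}
\label{lemma:limit}
Assume (H1)--(H6). Then $\K^\infty(\theta)=\lim_n\K_n(\theta)$ exists for every
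$\theta\in\Theta$.
\end{lemma}

By (\ref{eq:equi}) and Lemma \ref{lemma:modulus}, the $\K_n$ are equicontinuous
on the compact set $\Theta$. The convergence is therefore uniform, and
$\delta_n\rightarrow\essinf_\pi\K^\infty$. MB specify $\delta$ by two conditions
on the prior, their (5.2) and (5.3):
\[
\pi\Bigl(\inf_i\kappa_i\geq\delta\Bigr)=1,\qquad
\pi\bigl(\delta\leq\K^\infty\leq\delta+c\bigr)>0\quad\mbox{for all }c>0.
\]
The first gives $\essinf_\pi\K^\infty\geq\delta$, and the second gives the
reverse inequality. Thus Theorem \ref{theorem:general} yields the next result,
which contains Theorems 5 and 12 of MB and removes their restrictions on the
prior.

\begin{theorem}
\label{theorem:main}
Assume (H1)--(H4) in the $iid$ set-up, or (H1)--(H6) in the non-$iid$ set-up.
Let $\pi$ be any prior on $\Theta$, and let $\delta=\essinf_\pi\K^\infty$. Then
$n^{-1}\log I_n\rightarrow-\delta$ almost surely.
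\end{theorem}

Applying the theorem twice gives their Corollaries 6 and 13.

\begin{corollary}
Let two proposed models, possibly of different dimensions, satisfy the
assumptions of Theorem \ref{theorem:main}, with Bayes factors $I_{1n},I_{2n}$ and
constants $\delta^{(1)},\delta^{(2)}$. Then
$n^{-1}\log(I_{1n}/I_{2n})\rightarrow\delta^{(2)}-\delta^{(1)}$ almost surely.
\end{corollary}

\begin{remark}
\label{remark:random}
The case $l=m$ of (H6) forces the empirical variance of each $g_l(z_{il}(t))$ to
vanish in the limit. It thus excludes non-degenerate $iid$ random covariate
paths, which MB also have in mind. If such paths are independent of the $W_i$,
and $x^i$ and $T_i$ converge, then Lemma \ref{lemma:limit} still holds for almost
every realization of the covariates (see the end of Section \ref{sec:S2}). Hence
so does Theorem \ref{theorem:main}.
\end{remark}

\section{Examples}
\label{sec:examples}

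The following $iid$ models satisfy (H1)--(H4) but violate conditions on which the
earlier methods rely. In each, $\sigma=1$, $T_i=1$, $x^i=0$ and the true drift is
zero, so that $X_i=W_i$.

\subsection{Failure of the $Q^*$ property}

The $Q^*$ property concerns the predictive density formed from the posterior
restricted to $\{\kappa_1>\epsilon\}$. It requires the divergence of this density
from the truth to have lower limit at least $\epsilon$. Take $b_\beta=1$ and
$\pi$ uniform on $\Gamma=\{1\leq|\xi|\leq2\}$. Then $\kappa_1(\xi)=\xi^2/2$ and
$\delta=1/2$, and for $\epsilon=1/2$ the restriction has no effect.

The posterior density is proportional to $\exp(\xi S_n-n\xi^2/2)$, where
$S_n=\sum_{i\leq n}W_i(1)$. This random walk is recurrent, so almost surely
$S_n\rightarrow0$ along some subsequence. Along it the posterior converges weakly
to the uniform law on $\{-1,1\}$. The ratio of the predictive density to the true
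one, at a path ending in $y$, then tends to $e^{-1/2}\cosh y$, and its logarithm
is at most $2|y|+2$ in absolute value. So the divergence tends to
$\frac12-E\log\cosh W_1(1)<\frac12$. Thus $Q^*$ fails almost surely, and its
verification in Section 4.2.2 of MB cannot hold in general, although their
conclusion (\ref{eq:goal}) does.

\subsection{An unbounded likelihood}

Let $N_m=\int_0^1\sin(mW_1)\,dW_1$. The Riemann-Lebesgue lemma, applied to the
occupation density of $W_1$, shows that
$\int_0^1\sin(jmW_1)\sin(lmW_1)\,dt\rightarrow\frac12\mathbf 1_{\{j=l\}}$ as
$m\rightarrow\infty$, for positive integers $j,l$. By the martingale central limit
theorem, $(N_m,N_{2m},\ldots,N_{qm})$ converges in law to $q$ independent
$N(0,\frac12)$ variables. Since $q$ is arbitrary, $\sup_mN_m=\infty$ almost
surely.

We can therefore split the positive integers into consecutive finite blocks so
that the maximum of $N_m$ on the $j$-th block exceeds $j^2$ with probability at
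least $1-2^{-j}$. For $m$ in that block set $b_{1/m}(x)=j^{-1}\sin(mx)$.
Interpolate linearly in $\beta$, let $b_\beta=0$ at $\beta=0$, and take
$\mathfrak B=[0,1]$ and $\Gamma=\{1\}$. At $\beta=1/m$ we have
$\ell_1\geq N_m/j-1/2$. So the likelihood is almost surely unbounded on every
neighbourhood of $\beta=0$.

\subsection{An infinite expected likelihood ratio}

Take $b_\beta(x)=x$ and $\Gamma=[-1,0]$. The ratio of the likelihood at $\xi=0$
to that at $\xi=-1$ is at least $\exp\{(W_1^2(1)-1)/2\}$, which has infinite mean.

\section{Summary and conclusion}
\label{sec:summary}

The identity (\ref{eq:key}) shows that, on a small set of parameters, the
logarithm of the average likelihood and the average of the log-likelihood grow at
nearly the same rate. The latter is a sum of independent terms, so the strong law
determines the rate of the Bayes factor. This proves the theorem of MB in both
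set-ups and for every prior. Convergence of the covariates, initial values and
time domains is needed only to make the non-random sequence $\delta_n$ converge.

\setcounter{section}{0}
\renewcommand\thesection{S-\arabic{section}}

\bigskip
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section{Proof of Lemma \ref{lemma:modulus}}
\label{sec:S1}

For fixed $x$, the map $(\theta,u)\mapsto h_\theta(u,x)$ is bounded and uniformly
continuous on the compact set $\Theta\times\mathcal U$. So $w_r(x)\rightarrow0$ as
$r\rightarrow0$. In the $iid$ set-up, dominated convergence finishes the proof.

For uniformity in $i$ we use the standard occupation time bound. Let
$\varphi\geq0$ be continuous with compact support, and choose $F$ with
$F'(x)=\int_{-\infty}^x\varphi$. Then $F''=\varphi$ and
$|F'|\leq\int\varphi\,dx$. It\^o's formula and (\ref{eq:moment}) give
\begin{align*}
\frac12E\int_0^T\varphi(X_i)\,\sigma^2(X_i)\,dt
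&=E\bigl[F(X_i(T))-F(x^i)\bigr]
-E\int_0^TF'(X_i)\,(\xi_0\cdot u_i)\,b_{\beta_0}(X_i)\,dt\\
&\leq C\int\varphi\,dx,
\end{align*}
with $C$ independent of $\varphi$. By monotone convergence, the bound extends to
every lower semicontinuous $\varphi\geq0$. Apply it to
$\varphi=w_r\sigma^{-2}\mathbf 1_{(-M,M)}$ with $M\geq1$. For $|x|\geq M$ we have
$w_r(x)\leq Cx^4/M^2$, so by (\ref{eq:moment}),
\[
\omega(r)\leq C\int_{-M}^M\frac{w_r(x)}{\sigma^2(x)}\,dx+\frac{C}{M^2}.
\]
The integral tends to zero as $r\rightarrow0$, by bounded convergence. Now let
$M\rightarrow\infty$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lemma:limit}}
\label{sec:S2}

Fix $\theta$. For $|x|\leq K$ and a Borel function $u:[0,T]\rightarrow\mathcal U$,
let $X$ solve (\ref{eq:sde}) with $(x,u)$ in place of $(x^i,u_i)$, and put
\[
\kappa(x,u)=\frac12E\int_0^Th^2_\theta(u(t),X(t))\,dt.
\]
The bounds (\ref{eq:moment}) apply to $X$, so $\kappa$ is bounded. Also
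$\kappa_i(\theta)=\kappa(x^i,u_i)$.

We first check, by the usual Gronwall argument, that $\kappa$ is continuous. Let
$X'$ correspond to $(x',u')$ and the same Wiener process, and put
$\epsilon=|x'-x|^2+\int_0^T\|u'-u\|^2dt$. For $M>K$, let $\tau$ be the first time
that $|X|$ or $|X'|$ reaches $M$. The coefficients are Lipschitz on
$\mathcal U\times[-M,M]$. By the Cauchy-Schwarz inequality and the It\^o isometry,
$\Delta(t)=E|X'(t\wedge\tau)-X(t\wedge\tau)|^2$ therefore satisfies
$\Delta(t)\leq C_M(\epsilon+\int_0^t\Delta(s)\,ds)$. Gronwall's inequality gives
$\Delta\leq C_Me^{C_MT}\epsilon$, while $P(\tau\leq T)\leq C/M^4$ by
(\ref{eq:moment}). Hence $(u',X')\rightarrow(u,X)$ in $dt\otimes P$ measure as
$\epsilon\rightarrow0$. The function $h_\theta$ is continuous, and
$h^2_\theta(u',X')$ is bounded in $L^2(dt\otimes P)$, hence uniformly integrable.
So $\kappa(x',u')\rightarrow\kappa(x,u)$.

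Now let $u_\infty=\mathbf 1_{[0,T^\infty)}(1,c_1,\ldots,c_p)$. For
$t\neq T^\infty$, (H6) shows that $u_\infty(t)$ is the limit of the averages of the
$u_i(t)$, so $u_\infty$ is Borel with values in $\mathcal U$. Expanding the square
and using (H6) with $l=m$ gives
$n^{-1}\sum_{i\leq n}\|u_i(t)-u_\infty(t)\|^2\rightarrow0$ for these $t$. By bounded
convergence, the numbers
\[
\epsilon_i=|x^i-x^\infty|^2+\int_0^T\|u_i-u_\infty\|^2dt
\]
satisfy $n^{-1}\sum_{i\leq n}\epsilon_i\rightarrow0$. Since $\kappa$ is bounded and
continuous, for each $a>0$ there is $C_a$ such that
$|\kappa_i(\theta)-\kappa(x^\infty,u_\infty)|\leq a+C_a\epsilon_i$ for all $i$.
Average over $i\leq n$, let $n\rightarrow\infty$, and then let $a\rightarrow0$. This
gives $\K_n(\theta)\rightarrow\kappa(x^\infty,u_\infty)$. \hfill$\blacksquare$

\medskip
In the situation of Remark \ref{remark:random}, the variables $\kappa(x^i,u_i)$ are
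independent and bounded. Their means converge, because $\kappa$ is bounded and
continuous, the covariate paths have a common law, and $x^i$ and $T_i$ converge. By
the strong law, almost surely $\K_n$ converges on a countable dense subset of
$\Theta$. By (\ref{eq:equi}) it then converges everywhere.

\section{The auxiliary criterion of MB}

Theorem 7 of MB is an abstract criterion that takes $Q^*$ as a hypothesis. Nothing
above depends on it. For completeness we derive it from two known arguments, the
lower bound of Schwartz (1965) and the martingale of Walker (2004).

Let the $X_i$ be independent with densities $f_{0i}$, let $\pi$ be a prior on
sequences of densities $f=(f_i)$, and define $\ell_i$, $\kappa_i$, $R_n$ and $I_n$ as
before. The hypotheses are as follows. For $\pi$-almost every $f$, the limit
$\K^\infty(f)$ exists, $\inf_i\kappa_i(f)\geq\delta$, and
$\sup_iE\ell_i^2(f)<\infty$. For every $c>0$, $\pi(\K^\infty\leq\delta+c)>0$.
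Further, $\sup_nE\log^2(I_n/I_{n-1})<\infty$. Finally, $Q^*$ holds for the predictive
density of $X_n$ given the earlier observations, with the posterior restricted to
$\{\kappa_n\geq\epsilon\}$. The conclusion is (\ref{eq:goal}).

By the strong law and Fubini's theorem, almost surely
$e^{n(\delta+2c)}R_n(f)\rightarrow\infty$ for $\pi$-almost every $f$ with
$\K^\infty(f)\leq\delta+c$. Fatou's lemma gives
$e^{n(\delta+2c)}I_n\rightarrow\infty$. As $c$ is arbitrary,
$\liminf n^{-1}\log I_n\geq-\delta$.

Next let $d_n=-E[\log(I_n/I_{n-1})\mid X_1,\ldots,X_{n-1}]\geq0$, which is the
divergence of the predictive density from $f_{0n}$. The strong law for martingale
differences with bounded second moments gives
$n^{-1}(\log I_n+\sum_{i\leq n}d_i)\rightarrow0$ almost surely. Restriction to
$\{\kappa_n\geq\delta\}$ leaves the posterior unchanged, so $\liminf d_n\geq\delta$,
by $Q^*$ if $\delta>0$ and trivially if $\delta=0$. Hence
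$\limsup n^{-1}\log I_n\leq-\delta$. \hfill$\blacksquare$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}

\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the
model is incorrect. {\it Ann. Math. Statist.}, {\bf 37}, 51--58.

\item Chatterjee, D., Maitra, T. and Bhattacharya, S. (2017). A short note on almost
sure convergence of Bayes factors in the general set-up. arXiv:1703.04956.

\item Cohn, D. L. (1972). Measurable choice of limit points and the existence of
separable and measurable processes. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 22},
161--165.

\item Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood
estimation for stochastic differential equations with random effects.
{\it Scand. J. Statist.}, {\bf 40}, 322--343.

\item Flynn, H., Larsson, M. and Ramdas, A. (2027). Asymptotic (in)consistency of
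the method of mixtures and Bayesian plug-in betting. arXiv:2612.49406.

\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of
posterior distributions. {\it Ann. Statist.}, {\bf 28}, 500--531.

\item Maitra, T. and Bhattacharya, S. (2015). Asymptotic theory of Bayes factor in
stochastic differential equations: Part I. arXiv:1503.09011.

\item Mao, X. (2007). {\it Stochastic Differential Equations and Applications},
2nd edition. Horwood, Chichester.

\item Ramamoorthi, R. V., Sriram, K. and Martin, R. (2015). On posterior
concentration in misspecified models. {\it Bayesian Anal.}, {\bf 10}, 759--789.

\item Schwartz, L. (1965). On Bayes procedures. {\it Z. Wahrsch. Verw. Gebiete},
{\bf 4}, 10--26.

\item Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and
misspecified models. {\it Electron. J. Stat.}, {\bf 3}, 1039--1074.

\item Sriram, K. and Ramamoorthi, R. V. (2014). Posterior consistency in
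misspecified models for i.n.i.d response. arXiv:1408.6015.

\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
{\it Ann. Math. Statist.}, {\bf 20}, 595--601.

\item Walker, S. G. (2004). Modern Bayesian asymptotics. {\it Statist. Sci.},
{\bf 19}, 111--117.

\item Walker, S. G., Damien, P. and Lenk, P. (2004). On priors with a
Kullback-Leibler property. {\it J. Amer. Statist. Assoc.}, {\bf 99}, 404--408.

\end{list}

\end{document}
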